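# Specification Testing of the Factor-Augmented Quantile Autoregression under the Sharp Condition $N/\log T\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phella (2020) tests a quantile autoregression with latent factors estimated from $N$ series over $T$ periods. The limit theory requires $N/T\to\infty$. We construct a corrected statistic that has the same Gaussian limit, and the same local power as the test with observed factors, as soon as $N/\log T\to\infty$. We assume that the quantile coefficients are analytic and that the idiosyncratic errors are exogenous and fall into about $\log T$ independent groups. The loadings and the error distribution are unknown, and serial correlation is allowed. The rate condition is sharp for every test, even with known loadings and independent normal errors. Without the independent groups $N/\sqrt T\to\infty$ becomes necessary, and without exogeneity as well, $N/T\to\infty$.

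## 1 Introduction

The quantile autoregression (QAR) of Koenker and Xiao (2006) describes how the whole conditional distribution of a time series depends on its past. When many other series are available, a few common factors can be extracted from them and added as regressors (Ando and Tsay, 2011). Estimated factors carry an error of order $N^{-1/2}$, whereas a specification test reacts to departures of order $T^{-1/2}$. A correct model may therefore be rejected simply because the panel is too narrow. This paper asks how many series are needed to test the model as if the factors were observed.

For observed conditioning variables, consistent tests of dynamic quantile models are given by Escanciano and Velasco (2010), who build on Bierens (1990), and by Horvath et al. (2022). The closest work to ours is Phella (2020), who extends the former test to principal component factors. Theorem 1 of that paper states that the resulting process has the Gaussian limit it would have with the true factors. Its proof bounds the effect of factor estimation by $O_p(\sqrt T/\min\{\sqrt N,T\})$, and so needs $N/T\to\infty$.

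Weaker conditions are known for related estimation problems. Estimated factors may be treated as data when $N/\sqrt T\to\infty$ in least squares (Bai and Ng, 2006), and when $N/T^{5/8}\to\infty$ in extremum estimation (Bai and Ng, 2008). A bias appears when $N$ is of order $\sqrt T$. Gonçalves and Perron (2014) and, for weak factors, Jiang et al. (2025) deal with its leading term in linear regression. Outside factor models, Evdokimov and Zeleneev (2023) and Bonhomme et al. (2024, 2026) correct smooth moment conditions to any fixed order, which accommodates noise that shrinks at a polynomial rate. A quantile test involves a continuum of discontinuous moments, to which these results do not apply.

We make two contributions. First, we obtain the limit in Phella's theorem for a corrected statistic under $N/\log T\to\infty$, for both the QAR and the factor-augmented QAR (FA-QAR). We derive the required properties of the coefficient estimator instead of assuming them, and we prove that simulated critical values are valid. The result needs analytic coefficient curves and more structure on the panel than Phella imposes. With sufficiently many derivatives in place of analyticity, any given polynomial growth of $N$ is enough.

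Second, we show that for the FA-QAR no test can improve on $N/\log T\to\infty$. We also show that additional structure on the panel is unavoidable, since under Phella's factor assumptions alone every test needs $N/T\to\infty$.

Several of our tools are borrowed. The correction is the sample-split Taylor estimator of Koltchinskii and Li (2023), and Bonhomme et al. (2026) use a related construction. Smoothing a quantile criterion before correcting it for measurement error of specified distribution appears in Wang et al. (2012) and Li et al. (2026). Polynomials of logarithmic degree and lower bounds by moment matching are familiar from Lepski et al. (1999) and Cai and Low (2011).

Two steps are specific to our problem. We bound the correction at growing order, for function-valued moments, with estimated loadings and serially dependent errors. We then average the corrected process over neighbouring quantile levels. Without this averaging our bound would require $N/(\log T)^2\to\infty$.

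Section 2 defines the test and gives its asymptotic properties. Section 3 contains the lower bounds and Section 4 concludes. The assumptions on the panel and all proofs are in the Appendix.

## 2 The Framework

### 2.1 Test Statistics

We observe a scalar series $y_t$ and a panel
$$X_{it}=\lambda_i'F_t+e_{it},\qquad i\le N,\ t\le T,\tag{1}$$
with a fixed and known number $k$ of factors. Predictors are indexed by the date they predict, so our $F_t$ is Phella's $F_{t-1}$. The information vector is $I_t=(1,y_{t-1},\dots,y_{t-p},F_t')'\in\mathbb R^d$.

The regressor $x_t$ consists of the first $p+1$ coordinates of $I_t$ in the QAR ($j=1$), and equals $I_t$ in the FA-QAR ($j=2$). We write $I_t(z)$ and $x_t(z)$ for these vectors with $F_t$ replaced by $z$. Let $\mathcal F_t=\sigma(I_s,y_{s-1}:s\le t)$, and let $G_t$ be the distribution function of $y_t$ given $\mathcal F_t$.

Fix non-degenerate compact intervals $\mathcal T\subset J\subset J^+\subset(0,1)$, each in the interior of the next. The null hypothesis is
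$$H_{0,j}:\quad G_t(\theta(u)'x_t)=u\quad\text{a.s., for some }\theta(\cdot),\text{ all }t\text{ and all }u\in J^+.\tag{2}$$
The statistic is evaluated on $\mathcal T$, which may be arbitrarily close to $J^+$. As in Phella (2020), the weights are $w_\xi(I)=\exp(\xi'\Phi(I))$, where $\Phi$ is the coordinatewise arctangent. Here $\xi$ ranges over a compact cube $\Xi\subset\mathbb R^d$. The statistic is built in three steps.

**Factor estimates.** Put $m=\lceil\log T\rceil$ and split the series into sub-panels $A,B_0,B_1,\dots,B_m$. For example, $A$ and $B_0$ may each take a third of the series, with the rest divided equally. Let $Z_t$ be the principal component factors of $A$. For a set $B$ of series, define
$$\hat\Lambda_B=T^{-1}\sum_tX_{B,t}Z_t',\qquad \hat F_t(B)=\hat\Lambda_B^+X_{B,t},$$
where $^+$ denotes the Moore–Penrose inverse. For each $l\le m$, form $l$ disjoint sets $B_{l,1},\dots,B_{l,l}$, each a union of $\lfloor m/l\rfloor$ of the sets $B_1,\dots,B_m$. Write $\hat F_t^0=\hat F_t(B_0)$ and $\hat F_t^{l,b}=\hat F_t(B_{l,b})$. A smooth function $g$ of the factor is estimated by
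$$\mathcal C_tg=g(\hat F_t^0)+\sum_{l=1}^m\frac1{l!}D^lg(\hat F_t^0)\big[\hat F_t^{l,1}-\hat F_t^0,\dots,\hat F_t^{l,l}-\hat F_t^0\big].\tag{3}$$

**Corrected quantile regression.** We smooth the indicator with a de la Vallée Poussin kernel, damped by a Gaussian factor:
$$K(v)=\frac{\cos Wv-\cos2Wv}{\pi Wv^2}\,e^{-Wv^2},\qquad\bar K(v)=\int_{-\infty}^vK.$$
The tuning parameter satisfies
$$W/\log T\to\infty,\qquad W^2/(N\log T)\to0,\qquad W\le(\log T)^2.\tag{4}$$
Such a $W$ exists exactly when $N/\log T\to\infty$. One choice is $W=\min\{N,(\log T)^2\}^{1/4}(\log T)^{3/4}$. For a function $a$ of the information vector, let
$$\hat\Psi_a(\vartheta,u)=T^{-1}\sum_t\mathcal C_t\Big\{z\mapsto\big[\bar K(\vartheta'x_t(z)-y_t)-u\big]\,a(I_t(z))\Big\}.$$

Let $\Theta$ be a closed ball, and let $\tilde\theta(u)$ be the ordinary $u$th quantile regression estimator of $y_t$ on $x_t(\hat F_t^0)$ over $\Theta$. Our estimator $\hat\theta(u)$ is the solution of $\hat\Psi_x(\vartheta,u)=0$ in $\Theta$ nearest to $\tilde\theta(u)$. If there is no solution, we set $\hat\theta(u)=\tilde\theta(u)$. Ties are broken measurably.

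**Averaging over quantile levels.** With $\varphi_W(v)=\sqrt{W/\pi}\,e^{-Wv^2}$, the test process is
$$\hat S_T(\xi,\tau)=\sqrt T\int_J\varphi_W(\tau-u)\,\hat\Psi_{w_\xi}(\hat\theta(u),u)\,du,\qquad(\xi,\tau)\in\Xi\times\mathcal T.\tag{5}$$
We reject for large values of $\Gamma(\hat S_T)$, where $\Gamma$ is either of the functionals
$$CvM(S)=\int_{\mathcal T}\int_\Xi S^2\,d\xi\,d\tau,\qquad KS(S)=\sup_{\tau\in\mathcal T}\int_\Xi S^2\,d\xi .$$

### 2.2 Assumptions

We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the size of a set. We call $\{(y_t,F_t)\}$ the latent process. The law of the data may change with $T$, but the constant $M$, the curve $\theta$ and the law $\mu$ below are fixed.

Assumptions A and B, stated in the Appendix, concern the panel. Given the latent process, the errors of different sub-panels are centred and independent. Weak dependence is allowed over time and within a sub-panel. The factors are strong in every sub-panel, and they are normalised to agree with their principal component estimates. The remaining assumptions are as follows.

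**Assumption C: The time series**

1. $\sup_TT^{-1}\sum_tE|I_t|^\nu<\infty$ for every $\nu\ge1$.
2. The empirical distribution of $I_1,\dots,I_T$ converges weakly in probability to a law $\mu$, and $\mu[xx']=\int xx'\,d\mu$ is positive definite.
3. $G_t$ has a density $f_t\le M$.

**Assumption D: The coefficient curve**

The function $\theta$ in (2) is real analytic on a neighbourhood of $J^+$ and maps $J^+$ into the interior of $\Theta$. Its derivative satisfies $1/M\le\dot\theta(u)'x_t\le M$ a.s. for $u\in J^+$.

The convergence in C2 holds for every stationary ergodic process, and no mixing rate is needed. The conditional density at the $u$th quantile is $1/\dot\theta(u)'x_t$, so the inequalities in D are the usual density bounds. Analyticity holds in linear location and location-scale models with normal, logistic or Student innovations, which include the designs simulated by Phella (2020). We do not require the factors to have a density, or $f_t$ to be smooth outside the range of quantiles in $J^+$.

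### 2.3 Asymptotic null distribution

The first result says when (3) makes factor estimation error negligible. Let $\mathcal G$ be the $\sigma$-field generated by the latent process and sub-panel $A$. Put
$$Q_T=T^{-1}\sum_tF_tZ_t',\qquad F_t^*=Q_T^{-1}F_t,\qquad n=\min\{N,T^{1/4}\}.$$

**Lemma 1:** *Let Assumptions A–C hold. Fix $r>0$, and let $\kappa$ be non-random with $m\le\kappa=o(n)$. Let $g_t$ be $\mathcal G$-measurable functions with values in a separable Hilbert space, which may depend on $T$. Suppose that $g_t(F_t^*+z)$ is holomorphic in $z\in\mathbb C^k$ for $|z|<r$, and that there*
$$\|g_t(F_t^*+z)-g_t(F_t^*)\|\le\sigma_t\exp(\kappa|z|^2),$$
*with $\sigma_t$ also $\mathcal G$-measurable. Then*
$$\Big\|T^{-1/2}\sum_t\big[\mathcal C_tg_t-g_t(F_t^*)\big]\Big\|\le O_p\big(\sqrt{\kappa/n}\big)\Big(T^{-1}\sum_t\sigma_t^2\Big)^{1/2}.$$

To describe the limit, define
$$\beta(\xi,u)=\mu\Big[\frac{xx'}{\dot\theta(u)'x}\Big]^{-1}\mu\Big[\frac{x\,w_\xi}{\dot\theta(u)'x}\Big],\qquad w^\perp_{\xi,u}(I)=w_\xi(I)-\beta(\xi,u)'x,$$
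$$S_T^\circ(\xi,u)=T^{-1/2}\sum_t\big[\mathbb 1(y_t\le\theta(u)'x_t)-u\big]\,w^\perp_{\xi,u}(I_t).$$
The process $S_T^\circ$ is the first-order expansion of the uncorrected statistic with *observed* factors and estimated coefficients (Escanciano and Velasco, 2010, Theorem 2). It is the expansion from which Phella's Theorem 1 is derived.

**Theorem 1:** *Let Assumptions A–D hold, let $N/\log T\to\infty$, and let $W$ satisfy (4). Then under $H_{0,j}$, $j=1,2$,*
$$\sup_{\Xi\times\mathcal T}|\hat S_T-S_T^\circ|=o_p(1).\tag{6}$$
*Moreover, $\hat S_T$ converges weakly in $\ell^\infty(\Xi\times\mathcal T)$ to a centred Gaussian process $S$ with continuous paths and covariance*
$$(\min\{\tau_1,\tau_2\}-\tau_1\tau_2)\,\mu\big[w^\perp_{\xi_1,\tau_1}w^\perp_{\xi_2,\tau_2}\big].$$

Lemma 1 explains the averaging in (5). We take $W$ of larger order than $\log T$ to remove the smoothing bias. The smoothed indicator then grows like $e^{CW|z|}$, so a direct use of the lemma needs $W^2=o(N)$. Under the null, however, a shift in the factor can be offset by a shift in the quantile level. After integration over $u$, the shift falls on $\varphi_W$, which grows only like $e^{CW|z|^2}$. The requirement becomes $W=o(N)$.

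**Corollary 1:** *For every $\gamma>0$ there are $\epsilon>0$ and $s^*<\infty$, depending only on $\gamma$ and $d$, with the following property. If $N\ge T^\gamma$ and $W=T^\epsilon$ replaces (4), then Theorem 1 holds with "real analytic" in Assumption D replaced by "$s^*$ times continuously differentiable".*

### 2.4 Critical Values Estimation

The limit depends on the data generating process, so we simulate it in the manner of He and Zhu (2003). Let
$$\hat\beta(\xi,\tau)=(\partial_\vartheta\hat\Psi_x)^{-1}\partial_\vartheta\hat\Psi_{w_\xi},$$
evaluated at $(\hat\theta(\tau),\tau)$. Set it to zero if the inverse does not exist or if $|\hat\beta|>\log T$. With $\hat I_t=I_t(\hat F_t^0)$, $\hat x_t=x_t(\hat F_t^0)$ and independent standard uniform draws $U_t^*$, put
$$S_T^*(\xi,\tau)=T^{-1/2}\sum_t\big[\mathbb 1(U_t^*\le\tau)-\tau\big]\big[w_\xi(\hat I_t)-\hat\beta(\xi,\tau)'\hat x_t\big].$$

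Our test rejects when $\Gamma(\hat S_T)$ exceeds $c_\alpha^*$, the $1-\alpha$ quantile of $\Gamma(S_T^*)$ given the data. Its benchmark is the *infeasible test*, which rejects when $\Gamma(S_T^\circ)$ exceeds $c_\alpha$, the $1-\alpha$ quantile of $\Gamma(S)$.

**Theorem 2:** *Let Assumptions A–C and (4) hold, let $\mu$ have infinite support, and let $\alpha\in(0,1)$.*

*(i) Under $H_{0,j}$ and Assumption D, the rejection probability tends to $\alpha$.*

*(ii) Under any sequence of laws of the sample $(y,F,e)$ that is contiguous to a null sequence as in (i), our test and the infeasible test agree with probability tending to one.*

*(iii) Let the latent process be fixed, stationary and ergodic. Suppose that for each $u\in J$ the equation $E[(\mathbb 1(y_t\le\vartheta'x_t)-u)x_t]=0$ has a unique solution $\theta(u)$, interior to $\Theta$. Suppose also that, for some $\tau\in\mathcal T$, $P(y_t\le\theta(\tau)'x_t\mid I_t)\ne\tau$ with positive probability. Then the rejection probability tends to one.*

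## 3 Lower Bounds On The Number Of Series

We call the errors *ideal* if they are i.i.d. standard normal and independent of the latent process. We call them *weakly dependent* if the vectors $e_t$ are centred Gaussian, i.i.d. over time, and have a covariance matrix with bounded absolute row sums.

**Theorem 3:** *Let $k=1$, $p\ge0$ and $0<\alpha<\alpha'<1$, and let $\Theta$ be sufficiently large. Consider any one of the following cases.*

| Case | Size of the panel | Errors under the null |
|---|---|---|
| (a) | $\liminf N/\log T<\infty$ | ideal |
| (b) | $\liminf N/\sqrt T<\infty$ | weakly dependent, independent of the latent process |
| (c) | $\liminf N/T<\infty$ | weakly dependent, independent of the factors |

*Then there are sequences of laws $P_T$ and $P_T'$, with all loadings equal to the same constant $\lambda>0$, such that:*

1. *under $P_T$, the hypothesis $H_{0,2}$ and Assumptions C–D hold, and the errors are as in the table;*
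2. *$P_T'$ is contiguous to a fixed null model with ideal errors, and under $P_T'$ the infeasible test has limiting power at least $\alpha'$;*
3. *the total variation distance between the laws of the observations under $P_T$ and $P_T'$ tends to zero along a subsequence.*

*Hence, along that subsequence, every test of asymptotic level $\alpha$ under $P_T$ has asymptotic power at most $\alpha$ under $P_T'$.*

Case (a) and Theorem 2 together show that $N/\log T\to\infty$ is necessary and sufficient for matching the size and local power of the infeasible FA-QAR test across our class of models.

The errors in case (b) satisfy A2 and A3, so the independence in A1 cannot be replaced by general weak dependence. The errors in case (c) are admitted by the conditions of Bai (2003), which Phella (2020) adopts. Under those conditions alone, no statistic can improve on $N/T\to\infty$.

## 4 Conclusion

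A factor-augmented quantile autoregression with analytic coefficients can be tested as if its factors were observed once $N/\log T\to\infty$, provided that the panel splits into exogenous and independent groups. No test achieves this with fewer series. The results are asymptotic, and we have not studied finite sample performance or the practical choice of $W$. For a fixed finite degree of smoothness, Corollary 1 gives a sufficient polynomial rate, but the exact threshold remains open.

## 5 Appendix A

### 5.1 Assumptions on Latent Factors

**Assumption A: The panel**

The loadings and the partition are non-random. The following hold conditionally on the latent process.

1. The error arrays of $A,B_0,\dots,B_m$ are mutually independent.
2. $Ee_{it}=0$, and $E(\sum_{i,t}c_{it}e_{it})^4\le M(\sum_{i,t}c_{it}^2)^2$ for all constants $c_{it}$.
3. $E|\sum_{i\in B_0}\lambda_ie_{it}|^\nu\le(M\nu N)^{\nu/2}$ for all $t$ and $2\le\nu\le N$.
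4. $|\lambda_i|\le M$, $|B_0|\ge N/M$, and $|B_l|\ge N/(Mm)$ for $l\ge1$. For $l\ge0$, the smallest eigenvalue of $\sum_{i\in B_l}\lambda_i\lambda_i'$ is at least $|B_l|/M$.

**Assumption B: Preliminary factors**

The $Z_t$ are functions of sub-panel $A$, with $T^{-1}\sum_tZ_tZ_t'=\mathrm{Id}$ and $Q_T\to_p\mathrm{Id}$.

Conditions A1–A3 hold, for example, if the error series are independent of each other and of the latent process, and are linear processes with uniformly bounded absolute coefficient sums and independent, centred, uniformly sub-exponential innovations. Under the conditions of Bai (2003, Proposition 1) for sub-panel $A$, the principal component matrix $Q_T$ has an invertible probability limit $Q$ once signs are fixed. Assumption B is then the normalisation that replaces $F_t$ by $Q^{-1}F_t$.

### 5.2 Theorems & Proofs

The constants $c,C>0$ do not depend on $N$, $T$, $t$ or the order $l$ in (3). "Eventually" means with probability tending to one.

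By C1–C2, $T^{-1}\sum_th(I_t)\to_p\mu[h]$ for continuous $h$ of polynomial growth. The convergence is uniform over compact parametric families that are Lipschitz in the parameter with a polynomially bounded constant. We call this the LLN.

We remove the rotation once and for all by multiplying every factor estimate by $Q_T$. Formula (3) commutes with linear changes of variable, so it suffices to prove Lemma 1 with $F_t$ in place of $F_t^*$. In the new coordinates the weight becomes $w_\xi(R_TI)$, where $R_T=\mathrm{diag}(\mathrm{Id},Q_T^{-1})$. The set $\Theta$ and the distance defining $\hat\theta$ are transformed by a matrix that tends to the identity. Write $E_{\mathcal G}$ for expectation given $\mathcal G$, and $v_t^0$, $v_t^{l,b}$ for the transformed estimates minus $F_t$.

**Lemma A.1:** *Let Assumptions A–C hold and let $m=o(n)$. The arrays $v^0$ and $v^{l,b}$ can be modified on an event of probability $o(1)$ so that the following hold. For each $l$, the arrays $v^0,v^{l,1},\dots,v^{l,l}$ are independent given $\mathcal G$. For all constants $c_t\in\mathbb R^k$ and all $\nu\ge2$,*
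$$E_{\mathcal G}\Big(\sum_tc_t'v_t^{l,b}\Big)^2\le\frac{Cl}n\sum_t|c_t|^2,\tag{7}$$
$$\max_t|v_t^0|\le C\sqrt{m/n},\qquad E_{\mathcal G}|v_t^0|^\nu\le(C\nu/n)^{\nu/2}.\tag{8}$$

**Proof.** Eventually $|Q_T-\mathrm{Id}|\le1/2$ and $T^{-1}\sum_t|F_t|^4\le C$. This event is in $\mathcal G$. We set all the arrays to zero outside it, and on it we argue conditionally on $\mathcal G$.

Let $B$ be $B_0$ or some $B_{l,b}$, with loading matrix $\Lambda$ and error vector $e_t$. Put
$$\zeta=T^{-1}\sum_te_tZ_t'Q_T^{-1},\qquad\tilde\Lambda=\Lambda+\zeta=\hat\Lambda_BQ_T^{-1},\qquad\tilde e_t=e_t-\zeta F_t.$$
By A2, $E_{\mathcal G}|\zeta|^4\le C(|B|/T)^2$. The event $\{|\zeta|^2\le|B|/(4M)\}$ therefore fails with probability $O(1/T)$. When it fails, we set the array of $B$ to zero. There are $O(m^2)$ such sets. Each modification depends only on $\mathcal G$ and the errors in $B$, so the independence claim follows from A1.

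On that event, the singular values of $\Lambda$ and $\tilde\Lambda$ are of order $|B|^{1/2}$. Hence $|\tilde\Lambda^+-\Lambda^+|\le C|\zeta|/|B|$, and
$$v_t=\tilde\Lambda^+(\Lambda F_t+e_t)-F_t=\Lambda^+\tilde e_t+(\tilde\Lambda^+-\Lambda^+)\tilde e_t.$$
The $T\times T$ matrix with entries $T^{-1}Z_s'Q_T^{-1}F_t$ has bounded norm, so $\tilde e$ satisfies A2 with a larger constant. Put $\|c\|^2=\sum_t|c_t|^2$. The first term contributes at most $C|B|^{-1/2}\|c\|$ to the $L^2$ norm of $\sum_tc_t'v_t$. The second contributes at most
$$\frac C{|B|}\big(E_{\mathcal G}|\zeta|^4\big)^{1/4}\Big(E_{\mathcal G}\Big|\sum_tc_t\tilde e_t'\Big|^4\Big)^{1/4}\le CT^{-1/2}\|c\|.$$
Since $|B_{l,b}|\ge N/(2Ml)$, this proves (7).

For $B=B_0$, the bounds on fourth moments give
$$\max_t|v_t-\Lambda^+e_t|\le C\frac{|\zeta|}{|B|^{1/2}}\max_t\Big(\frac{|e_t|}{|B|^{1/2}}+|F_t|\Big)=O_p(T^{-1/4}).$$
This is eventually below $n^{-1/2}$. By A3, $E_{\mathcal G}|\Lambda^+e_t|^\nu\le(C\nu/N)^{\nu/2}$ for $2\le\nu\le2m$. Markov's inequality with $\nu=2m$ shows that $\max_t|\Lambda^+e_t|\le C\sqrt{m/N}$, except with probability $Te^{-2m}\to0$. Set $v^0=0$ if either of these two bounds on the maxima fails. Then the first part of (8) holds, and so does the second for $\nu\le2m$. For $\nu>2m$ the second part follows from the first. ∎

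**Proof of Lemma 1.** We use the modified arrays. Let $1\le l\le m+1$ and $|v|\le r/2$. Apply Cauchy's estimate at $F_t+v$ with radius $(r/4)\sqrt{l/\kappa}<r/2$. Polarisation costs a factor $l^l/l!\le e^l$, so the multilinear norm satisfies
$$\|D^lg_t(F_t+v)\|/l!\le\sigma_t(C\kappa/l)^{l/2}e^{2\kappa|v|^2}.\tag{9}$$
By (8) and $\kappa=o(n)$, we have $E_{\mathcal G}e^{8\kappa|v_t^0|^2}\le C$ for large $T$.

Let $L_{t,l}=D^lg_t(F_t+v_t^0)/l!$. Taylor's formula about $F_t+v_t^0$ gives
$$\mathcal C_tg_t-g_t(F_t)=\sum_{l=1}^m\Big(L_{t,l}[v_t^{l,1}-v_t^0,\dots,v_t^{l,l}-v_t^0]-L_{t,l}[-v_t^0,\dots,-v_t^0]\Big)-\mathrm{Rem}_t.$$
By (8), (9) and the Cauchy–Schwarz inequality, for large $T$,
$$E_{\mathcal G}\|\mathrm{Rem}_t\|\le\sigma_t(C\kappa/n)^{(m+1)/2}\le C\sigma_tT^{-1}\sqrt{\kappa/n}.$$
The remainders therefore contribute less than the claimed bound.

The $l$th summand telescopes into $\sum_{b=1}^lc_t^{l,b}v_t^{l,b}$, where $c_t^{l,b}$ is the linear map
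$$c_t^{l,b}=L_{t,l}\big[v_t^{l,1}-v_t^0,\dots,v_t^{l,b-1}-v_t^0,\ \cdot\ ,-v_t^0,\dots,-v_t^0\big].$$
Given $\mathcal G$, the array $c^{l,b}$ is independent of $v^{l,b}$. By (7), $E_{\mathcal G}|v_t^{l,b}|^2\le Cl/n$. Conditioning first on $v^0$ and using independence across $b$, we obtain
$$E_{\mathcal G}\|c_t^{l,b}\|^2\le\sigma_t^2\Big(\frac{C\kappa}l\Big)^lE_{\mathcal G}\Big[e^{4\kappa|v_t^0|^2}\Big(\frac{Cl}n+2|v_t^0|^2\Big)^{l-1}\Big]\le\sigma_t^2\Big(\frac{C\kappa}l\Big)^l\Big(\frac{Cl}n\Big)^{l-1}.$$
Now apply (7) to the real and imaginary parts of each coordinate in an orthonormal basis. This gives
$$E_{\mathcal G}\Big\|T^{-1/2}\sum_tc_t^{l,b}v_t^{l,b}\Big\|^2\le(C\kappa/n)^l\,T^{-1}\sum_t\sigma_t^2.$$
The lemma follows because $\sum_{l\ge1}l(C\kappa/n)^{l/2}=O(\sqrt{\kappa/n})$. ∎

**Lemma A.2:** *Let $W\ge1$.*

*(i) On the real line, $|K(v)|\le CWe^{-Wv^2}/(1+W^2v^2)$, so $\int|K|\le C$. The function $\bar K$ is entire, and $|\bar K^{(i)}(v)|\le C_iW^ie^{4W|\mathrm{Im}\,v|}$ for $i\ge0$ and $|\mathrm{Im}\,v|\le1$.*

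*(ii) Fix $r\in(0,1/2]$. Let $h:\mathbb R\to[-1,1]$ agree on $[-r,r]$ with a function that is holomorphic and bounded by one on $|v|<2r$. Then $|\int Kh-h(0)|\le C_re^{-r^2W}$.*

**Proof.** (i) We have $K(v)=WK_0(Wv)e^{-Wv^2}$, where $K_0(z)=(\cos z-\cos2z)/(\pi z^2)$ is entire and $|K_0(z)|\le Ce^{2|\mathrm{Im}\,z|}/(1+|z|^2)$. This gives the real bound. It also gives $|K(v)|\le CWe^{4W|\mathrm{Im}\,v|}$ for $|\mathrm{Im}\,v|\le2$. Integrate vertically to bound $\bar K$, and apply Cauchy's estimate with radius $1/W$.

(ii) On $[-r,r]$, $Kh$ is the real part of
$$\frac{e^{iWv}-e^{2iWv}}{\pi Wv^2}\,e^{-Wv^2}h(v).$$
This function has at most a simple pole at zero, with residue $-ih(0)/\pi$. Its principal value integral over $[-r,r]$ therefore equals $h(0)$ plus its integral along the path $-r\to-r+ir\to r+ir\to r$. On that path $|v|\ge r$, and both $|e^{iWv-Wv^2}|$ and $|e^{2iWv-Wv^2}|$ are at most $e^{-r^2W}$. Finally, $\int_{|v|>r}|K|\le Ce^{-r^2W}$ by (i). ∎

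Under the null, write $q_t(u)=\theta(u)'x_t$. Let $\theta_F$ be the coefficients on the factors, with $\theta_F=0$ when $j=1$.

**Lemma A.3:** *Under $H_{0,j}$, C3 and D, there are constants $\rho,r,r_1>0$ such that the following hold a.s., with $\mathcal U=\{u\in\mathbb C:\mathrm{dist}(u,J)<\rho\}$.*

*(i) On $\mathcal U$, $q_t$ is holomorphic, $\mathrm{Re}\,\dot q_t\ge c$ and $|\dot q_t|+|\ddot q_t|\le C$.*

*(ii) For $s\in J$ and complex $z,v$ with $|z|,|v|<r$, the equation $q_t(\chi)+\theta_F(\chi)'z=q_t(s)+v$ has a solution $\chi\in\mathcal U$. It is analytic in $(s,z,v)$ and satisfies $|\chi-s|\le C(|z|+|v|)$.*

*(iii) If $W/\log T\to\infty$, then for large $T$, all $u\in J$ and all real $v$ with $|v-q_t(u)|\le r_1$,*
$$f_t(v)\ge1/M,\qquad|K*G_t(v)-G_t(v)|+|K*f_t(v)-f_t(v)|\le1/T.\tag{10}$$

**Proof.** (i) Let $\mathcal V$ be the span of $\dot\theta(J^+)$. Choosing a basis among these vectors, we see from D that the projection of $x_t$ on $\mathcal V$ is bounded by a constant. For $x\perp\mathcal V$, the function $\dot\theta(u)'x$ vanishes on $J^+$, and hence on a complex neighbourhood of $J^+$. This bounds $\dot q_t$ and $\ddot q_t$. The lower bound follows for small $\rho$.

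(ii) Take $\rho$ and then $r$ small. The map
$$\chi\mapsto\chi-\big[q_t(\chi)+\theta_F(\chi)'z-q_t(s)-v\big]/\dot q_t(s)$$
is a $\frac12$-contraction on $|\chi-s|\le\rho/2$, and it moves $s$ by at most $C(|z|+|v|)\le\rho/4$. Its fixed point is analytic by the implicit function theorem.

(iii) For $z=0$ and real $v$, the fixed point is real and lies in $J^+$, so $G_t(q_t(s)+v)=\chi$. Thus $G_t$ and $f_t$ have bounded holomorphic extensions to discs of a fixed radius about $q_t(s)$. Apply Lemma A.2(ii). ∎

Let $\mathcal A$ consist of the coordinates of $x$ and the functions $I\mapsto w_\xi(RI)$, where $\xi\in\Xi$ and $R$ lies in a fixed small cube of matrices about the identity. Define
$$\Psi_a(\vartheta,u)=T^{-1}\sum_t\big[K*G_t(\vartheta'x_t)-u\big]a(I_t).$$

**Lemma A.4:** *Under Assumptions A–C and (4), $\hat\Psi_a-\Psi_a$ and its first two derivatives in $\vartheta$ are $O_p(T^{-2/5})$. This holds uniformly over $a\in\mathcal A$, $u\in J$ and $\vartheta$ in any fixed cube, whether or not the null is true.*

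**Proof.** Regard $g_t(z)=[\bar K(\vartheta'x_t(z)-y_t)-u]a(I_t(z))$ as a function of $(\vartheta,u,\xi,R)$, in the $L^2$ Sobolev space of order $s_0$. Choose $s_0=s_0(d)$ so that this norm dominates the $C^2$ norm. The arctangent and each of its derivatives are bounded on the strip $|\mathrm{Im}\,z|\le1/2$, and $|I_t|\ge1$. Lemma A.2(i) then gives, for $|z|$ below a fixed radius,
$$\|g_t(F_t+z)\|\le CW^{s_0}|I_t|^{s_0+1}e^{CW|z|}\le CW^{s_0}|I_t|^{s_0+1}\,T^{1/20}\exp\Big(\frac{5C^2W^2}{\log T}|z|^2\Big).$$
By (4), $\kappa=5C^2W^2/\log T$ satisfies $m\le\kappa=o(n)$, and $W^{s_0}\le T^{1/20}$, for large $T$. Lemma 1 gives
$$\Big\|T^{-1}\sum_t\big[\mathcal C_tg_t-g_t(F_t)\big]\Big\|=O_p(T^{-2/5}).$$
The martingale differences $g_t(F_t)-E[g_t(F_t)\mid\mathcal F_t]$ are orthogonal, so their average has norm $O_p(W^{s_0}T^{-1/2})$. The average of the conditional means is $\Psi_a$. ∎

**Lemma A.5:** *(i) Let C1–C2 hold. Suppose that, for some filtration, $I_t$ is $\mathcal F_t$-measurable, and $U_t$ is standard uniform, independent of $\mathcal F_t$ and $\mathcal F_{t+1}$-measurable. Then*
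$$V_T(a,u)=T^{-1/2}\sum_t[\mathbb 1(U_t\le u)-u]\,a(I_t)$$
*converges weakly in $\ell^\infty(\mathcal A\times J)$ to a centred Gaussian process, continuous in $(\xi,R,u)$, with covariance $(\min\{u_1,u_2\}-u_1u_2)\mu[a_1a_2]$.*

*(ii) Under $H_{0,j}$, Assumptions C–D and (4), take $U_t=G_t(y_t)$. Let $V_T^K$ be $V_T$ with $\mathbb 1(U_t\le u)=\mathbb 1(y_t\le q_t(u))$ replaced by $\bar K(q_t(u)-y_t)$. Then $\sup|V_T^K-V_T|=o_p(1)$.*

**Proof.** By (10), the summands of $V_T^K$ can be centred at their conditional means at a uniform cost of $O_p(T^{-1/2})$. Both processes are then martingale sums.

The increments of $\mathbb 1(U_t\le u)$ and of $\bar K(q_t(u)-y_t)$ between $u_1$ and $u_2$ are bounded. Their conditional absolute means are at most $C|u_1-u_2|$. For the second function, this follows from $f_t\le M$, $\dot q_t\le M$ and $\int|K|\le C$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that, for martingale differences $d_t$ and $\nu\ge2$,
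$$E\Big|\sum_td_t\Big|^\nu\le C_\nu\Big\{E\Big(\sum_tE[d_t^2\mid\mathcal F_t]\Big)^{\nu/2}+\sum_tE|d_t|^\nu\Big\}.$$
It bounds the $\nu$th moment of an increment of either process by
$$C_\nu\big(|\xi_1-\xi_2|^\nu+|R_1-R_2|^\nu+|u_1-u_2|^{\nu/2}+T^{1-\nu/2}|u_1-u_2|\big).$$

Divide $J$ into $T$ equal cells and interpolate the processes linearly in $u$. For the interpolated processes, the last term is absorbed by the one before it. Kolmogorov's criterion with large $\nu$ makes them tight in the space of continuous functions.

Each cell contains $O_p(\log T)$ of the i.i.d. variables $U_t$, uniformly over cells. The interpolation error of $V_T$ is thus $O_p(T^{-1/2}\log T\max_t|I_t|)=o_p(1)$. That of $V_T^K$ is $O_p(WT^{-1/2})$, because $|K|\le CW$.

The finite-dimensional limits in (i) follow from the martingale central limit theorem, the LLN and C1. For (ii), Lemma A.2 gives
$$|\bar K(v)-\mathbb 1(v\ge0)|\le C(1+W|v|)^{-1}+Ce^{-cW}.$$
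The difference of the two martingale sums therefore has variance $O(1/W)$ at each point. Tightness makes the convergence to zero uniform. ∎

**Proof of Theorem 1.** All bounds are uniform in $\xi\in\Xi$ and $u\in J$. We write $w$ for the function $I\mapsto w_\xi(R_TI)$.

*Step 1: the preliminary estimator.* Let $\rho_u$ be the check function. By (8), replacing the estimated factors by $F_t$ changes the average quantile regression loss by $o_p(1)$, uniformly on $\Theta$. The difference $\rho_u(y_t-\vartheta'x_t)-\rho_u(y_t-q_t(u))$ is bounded by $C|x_t|$, and is Lipschitz in $(\vartheta,u)$ with constant $C|x_t|$. Its average is therefore uniformly within $o_p(1)$ of the average of its conditional means. By (10), these satisfy
$$\int_{q_t(u)}^{\vartheta'x_t}(G_t(v)-u)\,dv\ge c\min\{|(\vartheta-\theta(u))'x_t|^2,1\}.$$
By the LLN, the average of the right side converges uniformly to a continuous function that is positive for $\vartheta\ne\theta(u)$. Hence $\tilde\theta(u)-\theta(u)=o_p(1)$.

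*Step 2: the corrected estimator.* We have
$$\partial_\vartheta\Psi_x=T^{-1}\sum_tK*f_t(\vartheta'x_t)\,x_tx_t',\qquad|K*f_t|\le C.$$
Let $|\vartheta-\theta(u)|\le r_1/L$. By (10), $K*f_t(\vartheta'x_t)\ge1/(2M)$ whenever $|x_t|\le L$. The smallest eigenvalue of $\partial_\vartheta\Psi_x$ is thus at least
$$(2M)^{-1}\lambda_{\min}\Big(T^{-1}\sum_tx_tx_t'\Big)-CL^{-1}T^{-1}\sum_t|x_t|^3.$$
Fix $L$ so large that this is eventually bounded away from zero and the ball lies inside $\Theta$. By Lemma A.4, eventually
$$(\vartheta_1-\vartheta_2)'\big[\hat\Psi_x(\vartheta_1,u)-\hat\Psi_x(\vartheta_2,u)\big]\ge c|\vartheta_1-\vartheta_2|^2$$
on the ball. Lemma A.4 and (10) also give $\hat\Psi_x(\theta(u),u)=O_p(T^{-2/5})$.

The field $\hat\Psi_x$ therefore points outwards on the boundary of the ball. By Brouwer's theorem it has a zero inside, which is unique by the last display. By Step 1 this zero is eventually $\hat\theta(u)$, and so
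$$\hat\theta(u)-\theta(u)=O_p(T^{-2/5}).\tag{11}$$

*Step 3: linearisation.* For $u\in\mathcal U$, put
$$\Sigma_T(u)=T^{-1}\sum_t\frac{x_tx_t'}{\dot q_t(u)},\qquad\beta_T(\xi,u)=\Sigma_T(u)^{-1}\,T^{-1}\sum_t\frac{x_tw(I_t)}{\dot q_t(u)}.$$
By Lemma A.3(i), $\mathrm{Re}(1/\dot q_t)\ge c$. Eventually, then, $\mathrm{Re}(\bar v'\Sigma_Tv)\ge c|v|^2$ for all complex $v$. Thus, on an event in $\mathcal G$ of probability tending to one, $\beta_T$ is holomorphic on $\mathcal U$ and bounded there together with its $\xi$-derivatives up to order $d$. We work on that event.

Let $\Omega(\vartheta)=\hat\Psi_w(\vartheta,u)-\beta_T'\hat\Psi_x(\vartheta,u)$, so that $\hat\Psi_w(\hat\theta(u),u)=\Omega(\hat\theta(u))$. Since $f_t(q_t(u))=1/\dot q_t(u)$, the choice of $\beta_T$, (10) and Lemma A.4 give $\partial_\vartheta\Omega(\theta(u))=O_p(T^{-2/5})$. Lemmas A.2(i) and A.4 give $\partial^2_\vartheta\Omega=O_p(W^2)$. By (11),
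$$\sqrt T\,\big|\Omega(\hat\theta(u))-\Omega(\theta(u))\big|=O_p(W^2T^{-3/10})=o_p(1).$$
It follows that $\hat S_T=T^{-1/2}\sum_t\mathcal C_tg_t+o_p(1)$, where $g_t(F_t+z)$ is the following function of $(\xi,\tau)$:
$$g_t(F_t+z)=\int_J[\psi_z(u)-u]\,h_z(u)\,du,$$
$$\psi_z(u)=\bar K\big(q_t(u)+\theta_F(u)'z-y_t\big),$$
$$h_z(u)=\varphi_W(\tau-u)\big[w(I_t(F_t+z))-\beta_T(\xi,u)'x_t(F_t+z)\big].$$

*Step 4: the growth bound.* Let $\|\cdot\|_\Xi$ be the Sobolev norm of order $d$ on $\Xi$, and use the Hilbert norm
$$\|h\|^2=\int_{\mathcal T}\Big(W^{1/2}\|h(\cdot,\tau)\|_\Xi^2+W^{-1/2}\|\partial_\tau h(\cdot,\tau)\|_\Xi^2\Big)d\tau.$$
We have $\sup_\tau\|h\|_\Xi^2\le C\int\|h\|_\Xi^2+2\int\|h\|_\Xi\|\partial_\tau h\|_\Xi$. Hence $\sup|h|\le C\|h\|$, with $C$ independent of $W$. We claim that, for some fixed $r>0$,
$$\|g_t(F_t+z)-g_t(F_t)\|\le C|I_t|\,e^{CW|z|^2},\qquad|z|<r.\tag{12}$$

For complex $u$,
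$$|\varphi_W(\tau-u)|=\sqrt{W/\pi}\,\exp\{-W(\tau-\mathrm{Re}\,u)^2+W(\mathrm{Im}\,u)^2\}.$$
Integration over $\tau$ therefore gives
$$\|h_z(u)\|\le C|I_t|\sqrt W\,e^{2W(\mathrm{Im}\,u)^2}\quad(u\in\mathcal U),\qquad\|h_z(u)-h_0(u)\|\le C\sqrt W|z|\quad(u\in J).\tag{13}$$
Let $\eta$ be the distance from $\mathcal T$ to the endpoints of $J$. If $u\in\mathcal U$ is within $\eta/4$ of an endpoint, then $\mathrm{Re}(\tau-u)^2\ge\eta^2/2$, and so
$$\|h_z(u)\|\le C|I_t|e^{-W\eta^2/4}.\tag{14}$$

Now decompose
$$g_t(F_t+z)-g_t(F_t)=\underbrace{\int_J(\psi_z-\psi_0)h_z\,du}_{\text{Term I}}+\underbrace{\int_J(\psi_0-u)(h_z-h_0)\,du}_{\text{Term II}}.$$
By (13), Term II has norm at most $C\sqrt W|z|\le Ce^{W|z|^2}$.

For Term I, let $\chi(s)$ be the solution in Lemma A.3(ii) with $v=0$, so that $\psi_z(\chi(s))=\psi_0(s)$. The function $\psi_zh_z$ is holomorphic on the convex set $\mathcal U$. We may therefore replace the path $J$ by the curve $\chi(J)$, joined to the endpoints of $J$ by two segments of length at most $C|z|$.

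On these segments the argument of $\bar K$ has imaginary part at most $Cr$ in absolute value. By Lemma A.2(i) and (14), they contribute at most $C|I_t|e^{CWr-W\eta^2/4}$. This is at most $C|I_t|$ once $r$ is fixed small enough. Up to this error, Term I equals
$$\int_J\psi_0(s)\big[h_z(\chi(s))\dot\chi(s)-h_z(s)\big]ds=\int_J\psi_0(s)\dot P(s)\,ds,\qquad P(s)=\int_s^{\chi(s)}h_z(u)\,du.$$

Since $q_t$ is increasing, both the supremum and the total variation of $\psi_0$ on $J$ are at most $\int|K|\le C$. Integration by parts and (13) bound the norm of the last integral by
$$C\sup_s\|P(s)\|\le C|I_t|\sqrt W|z|\,e^{CW|z|^2}.$$
This proves (12).

By (4), $m\le CW=o(n)$ for large $T$. Lemma 1 with $\kappa=CW$ gives
$$\sup_{\Xi\times\mathcal T}\Big|T^{-1/2}\sum_t\big[\mathcal C_tg_t-g_t(F_t)\big]\Big|=O_p\big(\sqrt{W/n}\big)=o_p(1).$$

*Step 5: the limit.* We have shown that
$$\hat S_T(\xi,\tau)=\int_J\varphi_W(\tau-u)\big[V_T^K(w,u)-\beta_T(\xi,u)'V_T^K(x,u)\big]du+o_p(1).$$
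Here $R_T\to_p\mathrm{Id}$, and $\beta_T\to_p\beta$ uniformly by the LLN. By Lemma A.5, the bracket equals $S_T^\circ(\xi,u)+o_p(1)$ uniformly on $\Xi\times J$. The same lemma shows that $S_T^\circ$ converges weakly to a continuous Gaussian process with the stated covariance. In particular, it is bounded in probability and asymptotically equicontinuous. Since $\varphi_W$ is an approximate identity and $\mathcal T$ is interior to $J$, (6) follows, and with it the theorem. ∎

**Proof of Corollary 1.** Take $\epsilon=\min\{\gamma/4,1/(20s_0)\}$ and an integer $s^*>1+2/\epsilon$. Then $W^3=o(n)$ and $W^{s_0}\le T^{1/20}$, so every use of (4) above remains valid. Analyticity was needed only for (10) and for Step 4.

For (10), the derivatives of $\theta$ on $J^+$ lie in the space $\mathcal V$ of Lemma A.3. Hence $q_t$ and its inverse $G_t$ have uniformly bounded derivatives of orders $1,\dots,s^*$ on the relevant intervals. Apply Lemma A.2(ii) to the Taylor polynomials of degree $s^*-2$ of $G_t$ and $f_t$, set to zero outside a fixed interval. By Lemma A.2(i), the remainders contribute at most
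$$C\int|K(v)||v|^{s^*-1}dv\le CW^{-(s^*-1)/2}=o(1/T).$$

For Step 4, use only real $u$. Lemma A.2(i) and (13) give
$$\|g_t(F_t+z)\|\le C|I_t|\sqrt We^{CW|z|}\le C|I_t|\sqrt We^{W^2|z|^2}.$$
Lemma 1 with $\kappa=W^2$ bounds the error by $O_p(W^{3/2}n^{-1/2})=o_p(1)$. ∎

**Proof of Theorem 2.** We use a fact that goes back to Bierens (1990):
$$h\in L^1(\mu)\ \text{ and }\ \mu[hw_\xi]=0\text{ for all }\xi\in\Xi\quad\Longrightarrow\quad h=0\ \ \mu\text{-a.s.}\tag{15}$$
Indeed, $\mu[hw_\xi]$ is the Laplace transform of the image of $h\,d\mu$ under the bounded injective map $\Phi$. It is entire in $\xi$, so it vanishes identically if it vanishes on a cube.

By (8) and Assumption B, the empirical distribution of the $\hat I_t$ and all its moments converge in probability to those of $\mu$. Every subsequence has a further subsequence along which this convergence is almost sure. Along it, Lemma A.5(i) applies to $(\hat I_t,U_t^*)$ conditionally on the data. This does not use the null.

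(i) Lemma A.4, (10), (11) and the $O_p(W^2)$ bound on second derivatives give $\hat\beta\to_p\beta$ uniformly. Hence $S_T^*$ converges weakly to $S$ given the data, in probability.

By (15), the $w_\xi$ span a dense subspace of the infinite-dimensional space $L^2(\mu)$, so $S$ is not identically zero. The functional $\Gamma^{1/2}$ is a continuous norm on the continuous functions. For a non-zero centred Gaussian element of a separable Banach space, such a norm has a continuous distribution function that is strictly increasing on $[0,\infty)$ (Davydov et al., 1998, Theorem 11.1). Thus $c_\alpha^*\to_pc_\alpha$, and Theorem 1 gives the claim.

(ii) By (6) and the continuity just noted, the two tests disagree with null probability $o(1)$. Contiguity preserves this.

(iii) Since $G_t$ is $M$-Lipschitz, Lemma A.2 shows that $\sup|K*G_t-G_t|$ is bounded by a deterministic sequence tending to zero. By Lemma A.4 and the ergodic theorem, $\hat\Psi_a(\vartheta,u)$ converges uniformly to the continuous function $E[(\mathbb 1(y_t\le\vartheta'x_t)-u)a(I_t)]$.

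Uniqueness and compactness imply that $\theta$ is continuous, and that all zeros of $\hat\Psi_x(\cdot,u)$ in $\Theta$ approach $\theta(u)$ uniformly. So does $\tilde\theta(u)$, because $\theta(u)$ uniquely minimises the convex limit criterion. Therefore $T^{-1/2}\hat S_T$ converges uniformly to
$$E[(\mathbb 1(y_t\le\theta(\tau)'x_t)-\tau)w_\xi(I_t)].$$
This function is continuous, and by (15) it is not identically zero. Eventually $\Gamma(\hat S_T)\ge cT$, whereas $|\hat\beta|\le\log T$ gives $c_\alpha^*=O_p((\log T)^2)$. ∎

**Proof of Theorem 3.** Let $\phi$ be the standard normal density and $z_u$ its $u$th quantile. In every model below, the pairs $(y_t,F_t)$ are i.i.d. The fixed null model is $y_t=F_t+\varepsilon_t$, with joint density $p_0(y,f)=\pi_0(f)\phi(y-f)$ and $\pi_0$ specified below. It satisfies $H_{0,2}$ and Assumptions C–D with $\theta(u)=(z_u,0,\dots,0,1)'$. We work along a subsequence on which the ratio in the table is bounded. Off that subsequence, $P_T$ is the fixed null model with ideal errors.

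*Local power.* Let $\{p_s\}$ be differentiable in quadratic mean at $s=0$, with score $\ell$. Let $P_T'$ have latent density $p_s$ with $s=\delta T^{-1/2}$, and ideal errors. Then $P_T'$ is contiguous to the fixed null. By the martingale central limit theorem and Le Cam's third lemma, $S_T^\circ$ converges under $P_T'$ to
$$S(\xi,\tau)+\delta\,\mu[\Delta_\tau w^\perp_{\xi,\tau}],\qquad\Delta_\tau(f)=E\big[(\mathbb 1(\varepsilon_t\le z_\tau)-\tau)\,\ell(y_t,F_t)\mid F_t=f\big].$$
In this model $\dot\theta(\tau)'x$ is non-random, so $w^\perp_{\xi,\tau}$ is the least squares residual of $w_\xi$ on $I$. The lags are independent of $F_t$. By (15), the drift therefore vanishes for all $\xi$ only if $\Delta_\tau$ is affine. The drift is continuous in $(\xi,\tau)$. Hence, if $\Delta_\tau$ is not affine for some $\tau\in\mathcal T$, a sufficiently large fixed $\delta$ gives claim 2.

*Case (a).* Take $\pi_0=\phi$, and put $z^*=\max_{u\in J^+}|z_u|$. Fix $\tau_0\in\mathcal T$ and a smooth non-zero function $g$ supported in $[-1,1]$. Let $h(f)=g(f+z_{\tau_0})$ and
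$$p_s(y,f)=p_0(y,f)+s\,\dot g(y)h(f).$$
For small $s$ this is a density, and the score is bounded. Moreover, $\Delta_{\tau_0}=h^2/\phi$ is non-zero with compact support, so it is not affine.

We construct $P_T$ by moving the perturbation outside the range of quantiles under test, while keeping its first moments. Let $D=[z^*+2,z^*+3]$, let $\mathcal P_0,\mathcal P_1,\dots$ be the orthonormal Legendre polynomials on $D$, and set
$$h_L=\mathbb 1_D\sum_{l\le L}\Big(\int_{\mathbb R}h\,\mathcal P_l\Big)\mathcal P_l.$$
Then $h_L$ and $h$ have the same moments of orders $0,\dots,L$. The three-term recurrence gives $|\mathcal P_l|\le C^{l+1}$ on $[-z^*-3,z^*+3]$. So there is a $c_0>0$ such that $L=\lfloor c_0\log T\rfloor$ gives $\sup|h_L|\le CT^{1/4}$.

Let $P_T$ have ideal errors and latent density
$$\bar p_T(y,f)=p_0(y,f)+\delta T^{-1/2}\dot g(y)h_L(f).$$
We have $\sup|\bar p_T/p_0-1|=O(T^{-1/4})$, and the marginal law of $F_t$ is unchanged. Assumption C thus holds with the same $\mu$ as in the fixed model. The conditional distribution function changes only where $f\in D$ and $|y|\le1$. For such $f$, all quantiles $f+z_u$ with $u\in J^+$ are at least $2$. Hence $H_{0,2}$ and Assumption D hold with the same $\theta$, which is claim 1.

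The statistic $(N\lambda)^{-1}\sum_iX_{it}$ equals $F_t$ plus independent normal noise of variance $\sigma^2=1/(N\lambda^2)$. The deviations of the $X_{it}$ from their cross-sectional mean are independent of this statistic and of $y_t$, and have the same law in both models. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The $L^1$ distance between the observed densities at one date is then
$$\delta T^{-1/2}\,\|\dot g\|_1\,\|(h-h_L)*\phi_\sigma\|_1.$$
Expand $\phi_\sigma(x-f)$ in powers of $f$. The terms of order at most $L$ cancel. Orthogonality of the Hermite polynomials gives $\|\phi_\sigma^{(l)}\|_1\le\sigma^{-l}\sqrt{l!}$. With $l!\ge(l/e)^l$, we obtain
$$\|(h-h_L)*\phi_\sigma\|_1\le CT^{1/4}\sum_{l>L}\Big(\frac{e(z^*+3)^2\lambda^2N}l\Big)^{l/2}.$$
Since $N=O(\log T)$, we can fix $\lambda>0$ so that the ratio in brackets is at most $e^{-2/c_0}$ for all $l>L$. The sum is then $O(1/T)$. The distance at one date is $O(T^{-5/4})$, so the distance for the whole sample, including initial lags, is $O(T^{-1/4})$. This is claim 3.

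*Cases (b) and (c).* Take $\lambda=1$, and let $\pi_0$ be the equal mixture of $N(2^{-1/2},1/2)$ and $N(-2^{-1/2},1/2)$. Then
$$\dot\pi_0(f)/\pi_0(f)=\sqrt2\tanh(\sqrt2f)-2f,$$
which is not affine. Let $(y_t,F_t)$ follow the fixed null model. Let $\eta_t$ and $\tilde e_{it}$ be further independent standard normal variables, and generate
$$X_{it}=F_t+v_t+\tilde e_{it},\qquad v_t=\sqrt s\,\eta_t\ \text{ in case (b)},\qquad v_t=s\,\varepsilon_t\ \text{ in case (c)},$$
with $s=\delta T^{-1/2}$.

Under $P_T$ the factor is $F_t$ and the error is $v_t+\tilde e_{it}$. Under $P_T'$ the factor is $F_t+v_t$ and the error is $\tilde e_{it}$. The observations have identical laws, which gives claim 3. Under $P_T$, the row sums of the error covariance matrix are $1+Ns$ in case (b) and $1+Ns^2$ in case (c). Both are bounded, and the independence stated in the table holds by construction. This gives claim 1.

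The density $p_s$ of $(y_t,F_t+v_t)$ is an equal mixture of two bivariate normals, with fixed means and a non-singular covariance matrix that is smooth in $s$. It is therefore differentiable in quadratic mean at zero. Its derivative there is $\frac12\partial_f^2p_0$ in case (b) and $-\partial_f[(y-f)p_0]$ in case (c). Integrating in $y$ gives, respectively,
$$\Delta_\tau=\tfrac12\dot\phi(z_\tau)-\phi(z_\tau)\frac{\dot\pi_0}{\pi_0}\qquad\text{and}\qquad\Delta_\tau=\phi(z_\tau)\frac{\dot\pi_0}{\pi_0}-\dot\phi(z_\tau).$$
Neither is affine, so claim 2 holds. ∎
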